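\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\KL}{{\rm KL}}

\title{Weighting Instrumental Variables using Many Negative Control Outcomes and a Sharp Threshold for Efficient Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A Negative Control Outcome (NCO) can be used to discard invalid instrumental variables (IVs), and then to estimate a causal effect as efficiently as an oracle who knows the valid ones. The existing guarantee requires an NCO that detects every invalid IV by a fixed margin. We assume instead that the outcome is exchangeable with $q$ NCOs, and that an unknown set of $\ell$ out of $K$ candidates is valid. The other candidates may form a majority, act through any number of pathways, and have arbitrarily small or large effects. In the Gaussian summary-data model, when $\ell$ and $K/\ell$ grow, we prove that oracle efficiency has a sharp threshold at
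$$q=2\ell\log(K/\ell).$$
More precisely, the asymptotic minimax risk is $\max\{1/\ell,\ 2\log(K/\ell)/q\}$ times the variance of a single ratio estimate. A two-step reweighting procedure attains this risk without knowing $\ell$, whereas screening each candidate by the size of its associations needs at least of order $\ell^2$ NCOs. We also give a finite-sample risk bound and confidence intervals that do not require Gaussian errors.

\vspace{0.5cm}
\noindent
{\bf Keywords}: Allele score, Exchangeability, Instrumental variable, Mendelian randomization, Minimax risk, Negative control outcome, Oracle efficiency

\section{Introduction}
IV methods estimate causal effects when some confounders are not measured. In Mendelian Randomization (MR), the candidate IVs are genetic variants, which are often combined into an allele score. Pleiotropy and population structure may make many of them invalid. The usual remedies assume that the valid candidates form a majority or a plurality (Kang et al., 2016, Bowden et al., 2016, Hartwig et al., 2017, Guo et al., 2018, and Guo, 2023).

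Orihara (2021) proposed to use an NCO, a trait that the treatment does not affect, in place of these assumptions. Suppose that the NCO is associated with no valid candidate, and with every invalid candidate by at least a fixed margin. For a fixed number of candidates, the invalid ones can then be removed, and the resulting estimator has the variance of the Generalized Method of Moments (GMM) based on the valid IVs. However, an NCO reveals only the pathways that act on it. Orihara therefore suggested using as many NCOs as possible, and left open both the formulation of that problem and the case of many candidates.

Other work uses NCOs to test an IV design (Sanderson et al., 2021 and Danieli et al., 2023). NCOs can also correct a design when a bridge function or a parallel-trends condition ties their confounding to that of the outcome (Miao et al., 2018 and Dukes et al., 2025). Chattopadhyay and Chatterjee (2026) borrow information on instruments from auxiliary outcome traits. To our knowledge, the following question has not been answered: if no NCO is guaranteed to detect the invalid IVs, how many NCOs are needed to recover the efficiency of the oracle?

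In this paper, we answer the question when the treatment-free outcome is exchangeable with the NCOs. This is the assumption behind empirical calibration (Schuemie et al., 2014), but we put no parametric model on the biases. Our main result is Theorem \ref{th2}, which gives the minimax risk together with its constant. It shows that, asymptotically, $2\log(K/\ell)$ NCOs per valid IV are necessary and sufficient, even though the valid IVs may be impossible to select.

Our tools come from online learning: exponentiated gradient bounds (Kivinen and Warmuth, 1997), the linear multiplicative update of Cesa-Bianchi et al.\ (2007), and capped weights (Warmuth and Kuzmin, 2008). The closest uses of such tools in causal inference are Chen (2023) and Viviano and Bradic (2023), on synthetic controls. In our notation, Chen bounds the excess risk of least-squares weights by $O(K\log q/q)$ for bounded data. Learning from a reliable minority with a few verified answers is also the theme of semi-verified learning (Charikar et al., 2017 and Meister and Valiant, 2018). Proposition \ref{pr1} and Theorem \ref{th1} adapt known online arguments. Those arguments give a \emph{sum} of an oracle term and a learning term, which does not locate a threshold. The main new work is to replace the sum by a \emph{maximum} with the exact constant, and to prove the matching lower bound.

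Section 2 treats associations that are known exactly. Section 3 treats estimated associations, and contains the method and the main results. Section 4 compares the method with selection of IVs, and section 5 concludes. All proofs are in the appendix.

\section{Situations where associations are known exactly}
Let $T$, $X$, $Z\in\mathbb{R}^K$ and $Y$ be the treatment, covariates, candidate IVs and outcome, with
$$Y=T\beta+X^{\top}\beta_x+U.$$
Let $M_1,\dots,M_q$ be NCOs, $q\geq1$. An association means a regression coefficient on a candidate, adjusted for $X$. Each candidate is rescaled so that its association with $T$ is one. Let $a_0,a_1,\dots,a_q\in\mathbb{R}^K$ be the associations of the candidates with $U,M_1,\dots,M_q$. Without sampling error, we observe $a_1,\dots,a_q$ and the outcome associations
$$\Gamma=\beta{\bf 1}+a_0.$$

Let $S_j=\{k:a_{jk}\neq0\}$. The definition of an NCO in Orihara (2021) corresponds to $S_1=S_0$. In this section we regard the traits as random and assume only that $S_0,\dots,S_q$ are exchangeable, and that some unknown set $V$ of $\ell\geq1$ candidates meets none of them. A candidate may thus be invalid for the outcome and still pass every NCO.

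\begin{prop}\label{pr1}
Under these assumptions, with the infimum taken over randomized estimators,
$$
\frac{\min\{\lfloor\log_2(K/\ell)\rfloor,\ q+1\}}{2(q+1)}\ \leq\ \inf_{\hat\beta}\sup\Pr(\hat\beta\neq\beta)\ \leq\ \frac{\log_2(K/\ell)}{2(q+1)}.
$$
\end{prop}

The proof uses the voting rule for prediction with a perfect expert (see Br\^anzei and Peres, 2019). For example, if one of 128 candidates is valid, then 69 NCOs are necessary and sufficient to recover $\beta$ with probability 0.95. If a quarter of the candidates are valid, the number is 19. With sampling error, small values of $a_{jk}$ cannot be told from zero, and the required number changes.

\section{Situations where associations are estimated}
Let $\hat\Gamma,\hat\gamma,r_1,\dots,r_q\in\mathbb{R}^K$ be the estimated associations with $Y,T,M_1,\dots,M_q$. The rescaling of the candidates is taken from an earlier sample and treated as fixed. Put
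$$r_0=\hat\Gamma-\beta\hat\gamma,$$
the unobserved vector of estimated associations with $U$. We choose the unit of $Y,M_1,\dots,M_q$, and hence of $\beta$, so that the reported standard errors $\sigma_1,\dots,\sigma_K$ lie in $(0,1]$. One unit is thus the standard error of a single ratio estimate, and the sample size does not appear below. We use three conditions.
\begin{description}
\item[C.1] The vectors $r_0,r_1,\dots,r_q$ are exchangeable.
\item[C.2] For an unknown set $V$ of $\ell\geq1$ candidates, the variables $r_{0k}$, $k\in V$, are independent and symmetric about zero, with variances $\sigma_k^2$.
\item[C.3] The vectors $r_0,\dots,r_q$ are i.i.d., and for each $k\in V$, $r_{0k}$ is independent of the other coordinates of $r_0$.
\end{description}
None of these restricts the distribution of $(r_{0k})_{k\notin V}$. C.1 holds, for instance, when the outcome is a randomly chosen member of any panel of $q+1$ traits listed in random order. Our guarantees average over this choice. Some link between the outcome and the NCOs is needed: without one, if $K\geq2\ell$, two disjoint sets of candidates could pass all NCOs and give different effects.

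When $\hat\gamma={\bf 1}$, the oracle GMM estimator based on $V$ has variance
$$v=\Big(\sum_{k\in V}\sigma_k^{-2}\Big)^{-1}.$$
We measure risk by truncated squared error, as is usual in asymptotic minimax theory. Truncation is necessary here, because the failures in Proposition \ref{pr1} can have any size.

\subsection{The proposed method and finite-sample properties}
Fix $\varepsilon\in(0,1/30]$ and $D>0$. Put $B=\varepsilon^{-3/2}\max(1,D)$ and $G=5B$, and define
$$
\psi(x)={\rm sign}(x)\min\{|x|,(2G-|x|)_+\},\qquad \chi(x)=\frac{D}{\varepsilon}\big(1\{|x|>B\}-\varepsilon\big).
$$
Both act coordinatewise on vectors and are bounded by $G$ in absolute value.

An allele score is given by a probability vector $w\in\mathbb{R}^K$. Let $\tilde\beta$ be a $w$-weighted median of the ratios $\hat\Gamma_k/\hat\gamma_k$, a ratio being zero if $\hat\gamma_k=0$. Define $\hat\beta(w)$ as the smallest minimizer of $|\Psi(b)|$ over $|b-\tilde\beta|\leq3B/2$, where
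\begin{equation}\label{ee}
\Psi(b)=\sum_{k=1}^K w_k\,\psi(\hat\Gamma_k-b\hat\gamma_k).
\end{equation}
This is the usual estimating function of an allele score, with large residuals suppressed. We need the first stage to be accurate on average, which is the observable event
$$\mathcal{F}(w)=\Big\{\sum_k w_k|\hat\gamma_k-1|\leq\varepsilon\Big\}.$$

The weights are learned from the NCOs. Let $H(x)=x^2$ for $|x|\leq D$, and $H(x)=2D|x|-D^2$ otherwise. For $r\in\mathbb{R}^K$, put $e=w^{\top}\psi(r)$ and $s=w^{\top}\chi(r)$. Let $\lambda$ be $e$ clipped to $[-D,D]$, and let $\kappa$ be $s$ clipped to $[0,D]$. Define
\begin{equation}\label{Qz}
Q(w,r)=H(e)+H(s_+),\qquad z_k(w,r)=\lambda\{\psi(r_k)-e\}+\kappa\{\chi(r_k)-s\}.
\end{equation}
The loss $Q$ measures the spurious effect that the score finds on a trait, and $z_k$ measures how much candidate $k$ contributes to it.

Given a positive probability vector $p$ and NCOs $r_1,\dots,r_m$, the \emph{slow update} is
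\begin{equation}\label{slow}
w_1=p,\qquad w_{j+1,k}=w_{jk}\{1-\eta z_k(w_j,r_j)\},\qquad \hat w=\frac{1}{m+1}\sum_{j=1}^{m+1}w_j,
\end{equation}
with $\eta=\varepsilon/(16G^2)$. Each $w_j$ is a positive probability vector, by (\ref{basic}) in the appendix.

\begin{theo}\label{th1}
Assume C.1 and C.2. Apply (\ref{slow}) to all $q$ NCOs with $p_k\propto\sigma_k^{-2}$, and let $\pi=\sum_{k\in V}p_k$. Then
$$
\E\Big[\min\{(\hat\beta(\hat w)-\beta)^2,D^2\}\,1_{\mathcal{F}(\hat w)}\Big]\leq\frac{1+\varepsilon}{(1-\varepsilon)(1-13\varepsilon)^2}\left\{v+\frac{800\max(1,D^2)}{\varepsilon^4}\,\frac{\log(1/\pi)}{q+1}\right\}.
$$
\end{theo}

When all $\sigma_k=1$, we have $v=1/\ell$ and $\pi=\ell/K$. The estimator then has the oracle risk, up to a factor arbitrarily close to one, as soon as $q/\{\ell\log(K/\ell)\}\to\infty$. This includes $\ell=1$, and no margin between valid and invalid IVs is required.

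The proofs of all our upper bounds compare the $r_j$ only through $\psi(r_j)$ and $\chi(r_j)$. Hence exchangeability is needed only after every entry with $|r_{jk}|\geq2G$ has been replaced by $2G$. For large pleiotropic effects, it matters which candidates have them, but their signs and sizes do not matter.

\subsection{The two-step procedure and the sharp threshold}
To reach the exact constant, we first move the weights much faster. Take $D=\varepsilon^{5/2}/20$, so that $G=5\varepsilon^{-3/2}$ and $4GD=\varepsilon$. Put $m=\lceil(1-\varepsilon)q\rceil$.
\begin{description}
\item[Step 1)] If $q\geq K$, let $p$ be uniform. Otherwise let $w_1$ be uniform and, for $j=1,\dots,m$, put
\begin{equation}\label{fast}
w_{j+1,k}=\min\big[1/q,\ c_jw_{jk}\{1-z_k(w_j,r_j)\}\big],
\end{equation}
where $c_j\geq1$ makes the weights sum to one. Let $\nu$ be the first $j\leq m$ with
$$\sum_{i\leq j}Q(w_i,r_i)\geq\Theta:=\frac{2\log(K/q)}{1-3\varepsilon},$$
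and put $p=w_{\nu+1}$. If there is no such $j$, put $\nu=m$ and $p=(w_1+\dots+w_m)/m$.
\item[Step 2)] Apply (\ref{slow}) to $r_{m+1},\dots,r_q$, starting from $p$. With its output $\hat w$, put $\hat\beta^{TS}=\hat\beta(\hat w)$.
\end{description}
The weights take $O(qK\log K)$ operations to compute and do not use $\ell$.

The idea is as follows. If the current score has mean squared error $R$, one NCO raises the expected log-weight of each valid candidate by about $R/2$ or more, until it reaches the cap. This holds whatever the invalid candidates do. The valid weights have to grow by a factor of about $K/\ell$. So either the average error is below about $2\log(K/\ell)/q$, and the score is already good, or the valid weights become large enough for Step 2 to finish with few NCOs. Write $\log_+x=\max(\log x,0)$.

\begin{prop}\label{pr2}
Assume C.2 and C.3. There are an absolute constant $C$, and a constant $C_\varepsilon$ depending only on $\varepsilon$, such that for all $K,\ell,q$,
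\begin{align*}
\E\Big[\min\{(\hat\beta^{TS}-\beta)^2,D^2\}\,1_{\mathcal{F}(\hat w)}\Big]&\leq(1+C\varepsilon)\max\left\{\frac1\ell,\ \frac{2\log_+(K/q)}{q}\right\}\\
&\quad+C_\varepsilon\frac{1+\log_+(q/\ell)+\sqrt{\log_+(K/q)}}{q}.
\end{align*}
\end{prop}

We show that this is asymptotically optimal even when the first stage is known and all errors are independent and Gaussian.

\begin{defi}
In the Gaussian summary-data model $\mathcal{P}(K,\ell,q)$, we have $\hat\gamma={\bf 1}$ and $r_j=a_j+\xi_j$ for $j=0,\dots,q$. The $\xi_j$ are i.i.d.\ $N(0,I_K)$. Independently of them, the $a_j$ are i.i.d.\ from a distribution $P$ on $\mathbb{R}^K$ under which $a_{jk}=0$ for all $k\in V$. The effect $\beta\in\mathbb{R}$, the set $V$ of size $\ell$, and $P$ are unknown and otherwise arbitrary.
\end{defi}

This model satisfies C.1--C.3, the event $\mathcal{F}$ always holds, and the oracle variance is $1/\ell$.

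\begin{theo}\label{th2}
Put $L=\log(K/\ell)$ and
$$v^*=\max\left\{\frac1\ell,\ \frac{2L}{q}\right\},\qquad \mathcal{R}_t=\inf_{\hat\beta}\sup_{\mathcal{P}(K,\ell,q)}\E\min\left\{\frac{(\hat\beta-\beta)^2}{v^*},\ t\right\}.$$
\begin{enumerate}
\item Along every sequence of $(K,\ell,q)$ with $K/\ell\to\infty$, $v^*\to0$ and $\log_+(\ell/q)=o(L)$,
$$\lim_{t\to\infty}\liminf\mathcal{R}_t=\lim_{t\to\infty}\limsup\mathcal{R}_t=1.$$
For every $t$, the corresponding maximum risk of $\hat\beta^{TS}$ has limit superior at most $1+C\varepsilon$.
\item Along every sequence with $K\geq2\ell$ and $q=o(\ell L)$, and for every $t>0$,
$$\liminf\ \inf_{\hat\beta}\sup_{\mathcal{P}(K,\ell,q)}\Pr\big(\sqrt{\ell}\,|\hat\beta-\beta|\geq t\big)\geq\frac12.$$
\end{enumerate}
\end{theo}

Suppose that $\ell\to\infty$, $K/\ell\to\infty$ and $q/(\ell L)\to c\in[0,\infty]$. By Theorem \ref{th2}, the best efficiency relative to the oracle GMM estimator that can be guaranteed is exactly
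$$\min\{1,\ c/2\}.$$
Thus oracle efficiency is attainable if and only if $c\geq2$. Below the threshold, each NCO is worth $1/(2L)$ of an IV known to be valid. Above it, further NCOs do not improve the worst case. When $K/\ell\geq2$ stays bounded, Theorem \ref{th1} and the second statement show that the threshold still has order $\ell L$.

\subsection{Confidence intervals extension}
Split conformal calibration (Vovk et al., 2005) gives an interval. Fix $\alpha\in(0,1)$, hold out $h$ NCOs with $\alpha(h+1)\geq1$, and compute $\hat w$ from the others. Let $\hat Q$ be the $\lfloor\alpha(h+1)\rfloor$-th largest of the held-out values $Q(\hat w,r_j)$, and put $\rho=\hat Q^{1/2}/(1-13\varepsilon)$. Report $\hat\beta(\hat w)\pm\rho$ if $\rho<D$ and $\mathcal{F}(\hat w)$ holds, and report $\mathbb{R}$ otherwise.

\begin{prop}\label{pr3}
Under C.1 alone, the interval contains $\beta$ with probability at least $1-\alpha$. If C.2 also holds, $h\leq q/2$, and $\hat w$ is computed from the other NCOs as in Theorem \ref{th1}, then
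$$\E\rho^2\leq\frac{C_\varepsilon}{\alpha}\left\{v+\max(1,D^2)\frac{\log(1/\pi)}{q}\right\}.$$
\end{prop}

The coverage holds even if no candidate is valid, and the length adapts to the unknown set $V$. The interval is bounded with probability at least $\Pr\{\mathcal{F}(\hat w)\}-\E\rho^2/D^2$.

\section{Comparison with selection of valid IVs}
Orihara (2021) gives each candidate a weight in $[0,1]$ that depends on the absolute value of its own association with the NCO. With $q$ NCOs, the direct extension in $\mathcal{P}(K,\ell,q)$ is
$$\check\beta=\frac{\sum_kF_k\hat\Gamma_k}{\sum_kF_k},\qquad F_k=F(|r_{1k}|,\dots,|r_{qk}|)\in[0,1].$$
This class contains hard and smooth thresholds, Bonferroni rules and chi-squared screens. The function $F$ may depend on $(K,\ell,q)$.

\begin{prop}\label{pr4}
Suppose that $\E F_k\geq1/2$ for valid candidates. If $K\geq2\ell$ and $q=o(\ell^2)$, there are distributions in $\mathcal{P}(K,\ell,q)$ under which $\sqrt\ell\,|\check\beta-\beta|\to\infty$ in probability.
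\end{prop}

Selection of this kind therefore needs at least of order $\ell^2$ NCOs, while reweighting needs $2\ell\log(K/\ell)$. The reason is that a bias shared by many candidates can be invisible in each one and still dominate the score. The update (\ref{fast}) finds it by comparing each candidate with the error of the whole score.

\section{Conclusions and Future Works}
We determined how many exchangeable NCOs replace knowledge of the valid IVs. Identification needs of order $\log(K/\ell)$ NCOs, and efficiency needs $2\ell\log(K/\ell)$. Neither needs a majority rule, a bound on the number of pathways, or a detection margin.

The results have limits. First, exchangeability of the outcome with the NCOs cannot be verified from the data, and the guarantees are averages over outcomes. Second, the constant 2 is proved for independent traits, equal standard errors and $K/\ell\to\infty$. For a fixed fraction of valid IVs, we have determined only the order of the threshold. Third, the valid candidates are assumed independent and the first stage accurate, so linkage disequilibrium and very weak IVs are not covered. Finally, the constants in the remainder terms are large, and we have not studied numerical performance.

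\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Bowden, J., Davey Smith, G., Haycock, P. C., and Burgess, S. (2016). Consistent estimation in Mendelian randomization with some invalid instruments using a weighted median estimator. {\it Genet. Epidemiol.}, 40.
\item Br\^anzei, S., and Peres, Y. (2019). Online learning with an almost perfect expert. {\it PNAS}, 116.
\item Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. {\it Mach. Learn.}, 66.
\item Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. {\it STOC}.
\item Chattopadhyay, A., and Chatterjee, N. (2026). Improving Mendelian randomization analysis by instrument borrowing from auxiliary outcome traits. arXiv:2607.16086.
\item Chen, J. (2023). Synthetic control as online linear regression. {\it Econometrica}, 91.
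\item Danieli, O., et al.\ (2023). Negative control falsification tests for instrumental variable designs. arXiv:2312.15624.
\item Dukes, O., Richardson, D. B., Shahn, Z., Robins, J. M., and Tchetgen Tchetgen, E. J. (2025). Using negative controls to identify causal effects with invalid instrumental variables. {\it Biometrika}, asae064.
\item Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. {\it JRSS B}, 85.
\item Guo, Z., Kang, H., Cai, T. T., and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. {\it JRSS B}, 80.
\item Hartwig, F. P., Davey Smith, G., and Bowden, J. (2017). Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. {\it Int. J. Epidemiol.}, 46.
\item Kang, H., Zhang, A., Cai, T. T., and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. {\it JASA}, 111.
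\item Kivinen, J., and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. {\it Inf. Comput.}, 132.
\item Meister, M., and Valiant, G. (2018). A data prism: semi-verified learning in the small-alpha regime. {\it COLT}.
\item Miao, W., et al.\ (2018). A confounding bridge approach for double negative control inference on causal effects. arXiv:1808.04945.
\item Orihara, S. (2021). Valid instrumental variables selection methods using negative control outcomes and constructing efficient estimator. arXiv:2102.12225.
\item Sanderson, E., Richardson, T. G., Hemani, G., and Davey Smith, G. (2021). The use of negative control outcomes in Mendelian randomization to detect potential population stratification. {\it Int. J. Epidemiol.}, 50.
\item Schuemie, M. J., et al.\ (2014). Interpreting observational studies: why empirical calibration is needed to correct $p$-values. {\it Stat. Med.}, 33.
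\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Viviano, D., and Bradic, J. (2023). Synthetic learner: model-free inference on treatments over time. {\it J. Econometrics}, 234.
\item Vovk, V., Gammerman, A., and Shafer, G. (2005). {\it Algorithmic Learning in a Random World}. Springer.
\item Warmuth, M. K., and Kuzmin, D. (2008). Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. {\it JMLR}, 9.
\end{description}}

\appendix
\section{Important lemmas}
From (\ref{Qz}), we have $Q=2\lambda e-\lambda^2+2\kappa s-\kappa^2\geq\lambda^2+\kappa^2$ and $|z_k|\leq2G(|\lambda|+\kappa)$. Also, $Q$ is convex in $w$, with gradient $2\{\lambda\psi(r)+\kappa\chi(r)\}$. Hence, for all probability vectors $w$ and $u$,
\begin{equation}\label{basic}
\begin{gathered}
\sum_kw_kz_k=0,\qquad |z_k|\leq4GD,\qquad z_k^2\leq8G^2Q(w,r),\\
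2\sum_ku_kz_k\leq Q(u,r)-Q(w,r),
\end{gathered}
\end{equation}
where $z_k=z_k(w,r)$. In particular, $c_j\geq1$ in (\ref{fast}) exists: the sum of the weights is continuous in $c_j$, is at most one at $c_j=1$, and tends to $K/q>1$. For fixed $w$, write $R(w)=\E Q(w,r_0)$. We write $\KL$ for Kullback--Leibler divergence.

The first lemma bounds the estimation error by the convex loss.

\begin{lemm}\label{le1}
On $\mathcal{F}(w)$, we have $\min\{(\hat\beta(w)-\beta)^2,D^2\}\leq(1-13\varepsilon)^{-2}Q(w,r_0)$.
\end{lemm}

The next two lemmas describe the slow and the fast update.

\begin{lemm}\label{le2}
Let $r_0,\dots,r_m$ be exchangeable, and let $p$ be fixed. For every probability vector $u$, the output of (\ref{slow}) satisfies
$$(1-\varepsilon)\,\E Q(\hat w,r_0)\leq R(u)+\frac{32G^2\,\KL(u\|p)}{\varepsilon(m+1)}.$$
Under C.2, if $u$ is supported on $V$, then $R(u)\leq(1+\varepsilon)\sum_ku_k^2\sigma_k^2$.
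\end{lemm}

\begin{lemm}\label{le3}
Assume C.2 and C.3, and let $D=\varepsilon^{5/2}/20$. If $k\in V$ and $w$ is a fixed probability vector with $w_k\leq1/q$, then
$$\E\log\{1-z_k(w,r_0)\}\geq\frac{1-3\varepsilon}{2}R(w)-\frac{13G^2}{q}.$$
\end{lemm}

The last lemma gives the lower bounds.

\begin{lemm}\label{le4}
Let $N=\lfloor K/\ell\rfloor\geq2$, $\tau>0$, $\theta=(1-1/N)\tau$ and $\Delta=\tau\sqrt q$. With $g_1,\dots,g_N$ i.i.d.\ standard normal, put
$$s_N=\Pr\Big(\Delta+g_1>\max_{i\geq2}g_i\Big),\qquad\Lambda=\ell\big\{(e^{\tau^2}-1)s_N-\tau^2/N\big\}.$$
For every estimator and every measurable $f\geq0$,
$$\sup_{\mathcal{P}(K,\ell,q)}\E f(\hat\beta-\beta)\geq\big(1-\sqrt{2\Lambda}\big)\inf_x\frac{f(x-\theta)+f(x+\theta)}{2}.$$
Moreover, for fixed $\delta\in(0,1/2)$ and all large $N$, $\Delta\leq(1-2\delta)\sqrt{2\log N}$ implies $s_N\leq2N^{-\delta^2}$.
\end{lemm}

\section{Proofs}
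\subsection{Proof of Proposition \ref{pr1}}
{\it Upper bound.} Put $S_{q+1}=S_0$, and let $A_j$ be the set of candidates outside $S_1\cup\dots\cup S_j$. Then $|A_0|=K$ and $|A_{q+1}|\geq\ell$. Draw $J$ uniformly from $\{0,\dots,q\}$. Let $x_1,x_2,\dots$ be the shares of the distinct values among $\Gamma_k$, $k\in A_J$. Output the $i$-th value with probability at least $(1+\log_4x_i)_+$. This is possible: if $n$ of these numbers are positive, then $n\leq3$, and by concavity their sum is at most $n(1-\log_4n)\leq1$.

The share of $\beta$ is $|A_J\setminus S_0|/|A_J|$. By exchangeability, $(A_j,A_j\setminus S_0)$ has the same distribution as $(A_j,A_{j+1})$. Therefore
$$\Pr(\hat\beta\neq\beta)\leq\frac1{q+1}\sum_{j=0}^q\E\log_4\frac{|A_j|}{|A_{j+1}|}\leq\frac{\log_4(K/\ell)}{q+1}.$$

{\it Lower bound.} Let $d=\min\{\lfloor\log_2(K/\ell)\rfloor,q+1\}$. Give the candidates labels $\theta_k\in\{0,1\}^d$, using each label at least $\ell$ times. As a prior, draw $\theta^*$ uniformly from $\{0,1\}^d$ and, independently, $\beta$ uniformly from $\{1,\dots,n\}$. Given these, draw a uniform injection $\iota:\{1,\dots,d\}\to\{0,\dots,q\}$. Put $a_{\iota(i),k}=\theta_{ki}-\theta_i^*$, and let the other $a_j$ be zero. The $a_j$ are exchangeable, and the candidates labelled $\theta^*$ are valid.

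With probability $d/(q+1)$, we have $\iota(i)=0$ for some $i$. Given $\iota$ and the other coordinates of $\theta^*$, the data then reveal only $\beta-\theta_i^*$. Except with probability $1/n$, this leaves two equally likely values of $\beta$. The Bayes error is at least $(1-1/n)d/\{2(q+1)\}$. Let $n\to\infty$. \qed

\subsection{Proof of Lemma \ref{le1}}
If the candidates with $|r_{0k}|>B$ have total weight above $2\varepsilon$, then $s>D$ and $Q>D^2$, which proves the claim. Otherwise, call $k$ bad if $|r_{0k}|>B$ or $|\hat\gamma_k-1|>1/4$, and good if not. On $\mathcal{F}(w)$, the bad weight is at most $2\varepsilon+4\varepsilon<1/2$.

Every good ratio is within $4B/3$ of $\beta$, so $|\tilde\beta-\beta|\leq4B/3$. The search interval therefore contains $\beta$, and each of its points $b$ satisfies $|b-\beta|\leq17B/6$. For such $b$ and good $k$,
$$|\hat\Gamma_k-b\hat\gamma_k|\leq B+\frac54\cdot\frac{17B}{6}<G.$$
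The function $\psi$ is 1-Lipschitz and equals the identity on $[-G,G]$. So, almost everywhere on the interval,
$$-\Psi'(b)\geq\sum_{\rm good}w_k\hat\gamma_k-\sum_{\rm bad}w_k|\hat\gamma_k|\geq1-13\varepsilon.$$
By continuity and the definition of $\hat\beta(w)$, the value $\Psi(\hat\beta(w))$ lies between $0$ and $\Psi(\beta)=w^{\top}\psi(r_0)$. Hence $(1-13\varepsilon)|\hat\beta(w)-\beta|\leq|w^{\top}\psi(r_0)|$. The claim follows from $\min(x^2,D^2)\leq H(x)$. \qed

\subsection{Proofs of Lemma \ref{le2} and Theorem \ref{th1}}
Put $r_{m+1}=r_0$ and continue (\ref{slow}) for one more step. We have $\eta|z_k|\leq1/2$, and $\log(1-x)\geq-x-x^2$ for $|x|\leq1/2$. By (\ref{basic}) and $16\eta G^2=\varepsilon$,
$$\KL(u\|w_j)-\KL(u\|w_{j+1})=\sum_ku_k\log(1-\eta z_k)\geq\frac\eta2\big\{(1-\varepsilon)Q(w_j,r_j)-Q(u,r_j)\big\}.$$
Sum over $j=1,\dots,m+1$. The left side sums to at most $\KL(u\|p)$. Since $w_j$ depends only on $r_1,\dots,r_{j-1}$, exchangeability gives $\E Q(w_j,r_j)=\E Q(w_j,r_0)$. Convexity of $Q$ now gives the first claim.

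Under C.2, for $k\in V$, the variable $\psi(r_{0k})$ has mean zero and variance at most $\sigma_k^2$. By Chebyshev's inequality, $\Pr(|r_{0k}|>B)\leq\sigma_k^2/B^2\leq\varepsilon$. Therefore
\begin{equation}\label{chi}
\E\chi(r_{0k})\leq0,\qquad{\rm Var}\,\chi(r_{0k})\leq(D/\varepsilon)^2\sigma_k^2/B^2\leq\varepsilon\sigma_k^2.
\end{equation}
As $H(x)\leq x^2$, we get $R(u)\leq{\rm Var}\{u^{\top}\psi(r_0)\}+{\rm Var}\{u^{\top}\chi(r_0)\}$. Independence gives the second claim.

For Theorem \ref{th1}, take $u_k=p_k/\pi$ on $V$ and zero elsewhere. Then $\sum_ku_k^2\sigma_k^2=v$ and $\KL(u\|p)=\log(1/\pi)$. Combine Lemmas \ref{le1} and \ref{le2}, noting that $32G^2/\varepsilon=800\max(1,D^2)/\varepsilon^4$. \qed

\subsection{Proof of Lemma \ref{le3}}
Let $r'$ be $r_0$ with its $k$-th coordinate replaced by an independent copy. By C.3, $r'$ has the distribution of $r_0$ and is independent of $r_{0k}$. In this proof, $e,s,\lambda,\kappa,Q$ are computed from $(w,r')$. Put
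$$z'=\lambda\{\psi(r_{0k})-e\}+\kappa\{\chi(r_{0k})-s\}.$$
The replacement changes each of $e$ and $s$ by at most $2G/q$. The expression for $z'$ is $3G$-Lipschitz in each of them, so $|z_k(w,r_0)-z'|\leq12G^2/q$. Both numbers are at most $4GD=\varepsilon$ in absolute value. Hence
\begin{equation}\label{loo}
|\log\{1-z_k(w,r_0)\}-\log(1-z')|\leq13G^2/q.
\end{equation}

By (\ref{chi}) and $\kappa\geq0$, we have $\E[-z'\,|\,r']\geq\lambda e+\kappa s$. Since $|\chi(r_{0k})-s|\leq D/\varepsilon$,
$$\E[z'^2\,|\,r']\leq(1+\varepsilon)\lambda^2(1+e^2)+(1+1/\varepsilon)\kappa^2(D/\varepsilon)^2.$$
Now $\lambda^2\leq\lambda e\leq Q$, $\lambda^2e^2\leq DG\lambda e\leq\varepsilon Q/4$, and $(1+\varepsilon)(1+1/\varepsilon)(D/\varepsilon)^2\leq1$. It follows that
$$(1+\varepsilon)\E[z'^2\,|\,r']\leq\lambda^2+\kappa^2+3\varepsilon Q.$$
For $|x|\leq\varepsilon$, we have $\log(1-x)\geq-x-(1+\varepsilon)x^2/2$. Therefore
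$$\E[\log(1-z')\,|\,r']\geq\lambda e+\kappa s-\frac{\lambda^2+\kappa^2+3\varepsilon Q}{2}=\frac{1-3\varepsilon}{2}Q.$$
Take expectations and use (\ref{loo}). \qed

\subsection{Proof of Proposition \ref{pr2}}
Let $u$ be uniform on $V$, and let $\mathcal{G}_j=\sigma(r_1,\dots,r_j)$. Apply Lemma \ref{le2} to Step 2 conditionally on $\mathcal{G}_m$, once with comparison vector $p$ and once with $u$. Since $q-m+1\geq\varepsilon q$,
\begin{equation}\label{two}
(1-\varepsilon)\E[Q(\hat w,r_0)\,|\,\mathcal{G}_m]\leq\min\left\{R(p),\ \frac{1+\varepsilon}{\ell}+\frac{32G^2}{\varepsilon^2q}\KL(u\|p)\right\}.
\end{equation}
If $q\geq K$, then $\KL(u\|p)\leq\log(q/\ell)$, and Lemma \ref{le1} finishes the proof. From now on, let $q<K$.

Let $w_j$ be the weights of Step 1, and put $Q_j=Q(w_j,r_j)$. Let $\mathcal{A}$ be the event that the level $\Theta$ is reached. Note that $\nu$ is a stopping time, $\E[Q_j|\mathcal{G}_{j-1}]=R(w_j)$, and $Q_j\leq4GD\leq1$. In particular,
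\begin{equation}\label{budget}
\sum_{j\leq\nu}Q_j^2\leq\sum_{j\leq\nu}Q_j\leq\Theta+1.
\end{equation}

{\it The level is not reached.} Put $W'=\sum_{j\leq\nu}\{R(w_j)-Q_j\}$. This is a stopped martingale, and $\E W'^2\leq\Theta+1$ by (\ref{budget}). On $\mathcal{A}^c$, convexity gives
\begin{equation}\label{caseA}
R(p)\leq\frac1m\sum_{j\leq m}R(w_j)\leq\frac{\Theta+|W'|}{m}.
\end{equation}

{\it The level is reached.} Fix $k\in V$. Put $\zeta_j=\log\{1-z_k(w_j,r_j)\}$ and $d_j=\zeta_j-(1-3\varepsilon)Q_j/2$. Lemma \ref{le3} gives $\E[d_j|\mathcal{G}_{j-1}]\geq-13G^2/q$. By (\ref{basic}), $\zeta_j^2\leq9G^2Q_j$, and so $d_j^2\leq19G^2Q_j$. Define
$$W_k=\max_{0\leq i\leq\nu}\Big|\sum_{j\leq i}\big(d_j-\E[d_j|\mathcal{G}_{j-1}]\big)\Big|.$$
Doob's inequality and (\ref{budget}) give $\E W_k\leq9G\sqrt{\Theta+1}$. Since $\nu\leq q$, for every $0\leq i\leq\nu$,
\begin{equation}\label{drift}
\sum_{j=i+1}^{\nu}\zeta_j\geq\frac{1-3\varepsilon}{2}\sum_{j=i+1}^{\nu}Q_j-13G^2-2W_k.
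\end{equation}

Put $x_j=-\log(qw_{jk})$, so that $x_1=\log(K/q)$. Because $c_j\geq1$, (\ref{fast}) gives $x_{j+1}\leq(x_j-\zeta_j)_+$. By induction,
$$x_{\nu+1}\leq\max\left\{x_1-\sum_{j=1}^{\nu}\zeta_j,\ \max_{1\leq i\leq\nu}\Big(-\sum_{j=i+1}^{\nu}\zeta_j\Big)\right\}.$$
On $\mathcal{A}$, we have $(1-3\varepsilon)\sum_{j\leq\nu}Q_j/2\geq x_1$. So (\ref{drift}) yields $x_{\nu+1}\leq13G^2+2W_k$. Averaging over $k\in V$, we obtain on $\mathcal{A}$
\begin{equation}\label{caseB}
\KL(u\|p)\leq\log_+(q/\ell)+13G^2+\frac2\ell\sum_{k\in V}W_k.
\end{equation}

Insert (\ref{caseA}) into (\ref{two}) on $\mathcal{A}^c$, and (\ref{caseB}) on $\mathcal{A}$. The two leading terms occur on complementary events, so
\begin{align*}
(1-\varepsilon)\E Q(\hat w,r_0)&\leq\max\left\{\frac{1+\varepsilon}{\ell},\ \frac\Theta m\right\}+\frac{\sqrt{\Theta+1}}{m}\\
&\quad+\frac{32G^2}{\varepsilon^2q}\Big\{\log_+(q/\ell)+13G^2+18G\sqrt{\Theta+1}\Big\}.
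\end{align*}
Now use $m\geq(1-\varepsilon)q$ and Lemma \ref{le1}. \qed

\subsection{Proof of Lemma \ref{le4}}
Form $\ell$ disjoint groups of $N$ candidates. As a prior, choose one member of each group uniformly and independently, and let these form $V$. Put $b_k=0$ on $V$, $b_k=1$ for the other group members, and $b_k=1-1/N$ for candidates in no group. Let $a_j=m_jb$, where the $m_j$ are i.i.d.\ uniform on $\{-\tau,\tau\}$. For each $V$ and $\beta$, this distribution belongs to $\mathcal{P}(K,\ell,q)$. Independently, draw $\beta$ uniformly from $\{2\theta,4\theta,\dots,2n\theta\}$.

Reveal $m_1,\dots,m_q$ and $\mu=\beta+(1-1/N)m_0$, which can only lower the Bayes risk. Except with probability $1/n$, the cases $(m_0,\beta)=(\pm\tau,\mu\mp\theta)$ remain equally likely. Let $P_\pm$ be the conditional distributions of the data in these cases. The two-point bound and $n\to\infty$ show that it suffices to prove ${\rm TV}(P_+,P_-)\leq\sqrt{2\Lambda}$.

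The NCO data have the same distribution under $P_+$ and $P_-$. Consider a group with valid member $I$, and put
$$y_i=-\frac1\Delta\sum_{j=1}^qm_j(r_{ji}-m_j).$$
Given $I$, the $y_i$ are independent $N(\Delta1\{i=I\},1)$. Given the NCO data, the groups are independent, and $I=i$ has probability $\omega_i\propto\exp(\Delta y_i)$. Thus
$$\E\sum_i\omega_i^2\leq\E\max_i\omega_i=\Pr(\arg\max_iy_i=I)=s_N.$$

Put $x=\hat\Gamma-\mu{\bf 1}$. Outside the groups, $x$ is standard normal noise. Within a group, given the NCO data, it has the distribution $\sum_i\omega_iN(\mp\tau v_i,I_N)$, where $v_i$ is the $i$-th unit vector minus ${\bf 1}/N$. Since $v_i^{\top}v_{i'}=1\{i=i'\}-1/N$, its likelihood ratio with respect to $N(0,I_N)$ has second moment
$$\sum_{i,i'}\omega_i\omega_{i'}\exp(\tau^2v_i^{\top}v_{i'})=e^{-\tau^2/N}\Big\{1+(e^{\tau^2}-1)\sum_i\omega_i^2\Big\}.$$
By Jensen's inequality, the logarithm of this quantity bounds the Kullback--Leibler divergence. Let $P_*$ have the same NCO data and an independent standard normal $x$. Summing over groups gives $\KL(P_\pm\|P_*)\leq\Lambda$. Pinsker's inequality then gives ${\rm TV}(P_+,P_-)\leq2\sqrt{\Lambda/2}$, as required.

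For the last claim, put $c=(1-\delta)\sqrt{2\log N}$, and let $\Phi$ be the standard normal distribution function. Then
$$s_N\leq1-\Phi(c-\Delta)+\Phi(c)^{N-1}\leq N^{-\delta^2}+\exp\big\{-N^{1-(1-\delta)^2-o(1)}\big\},$$
which is at most $2N^{-\delta^2}$ for large $N$. \qed

\subsection{Proof of Theorem \ref{th2}}
{\it Statement 1, upper bound.} Fix $\varepsilon$ and $t$. Eventually $tv^*\leq D^2$, so Proposition \ref{pr2} applies. We have $\log_+(K/q)\leq L+\log_+(\ell/q)=(1+o(1))L$. The leading term is therefore at most $(1+C\varepsilon+o(1))v^*$. In the remainder, $(1+\sqrt{\log_+(K/q)})/q=o(L/q)$. The term $\log_+(q/\ell)/q$ is $o(L/q)$ if $q/\ell\leq L^2$, and $o(1/\ell)$ otherwise. Thus the remainder is $o(v^*)$. This proves the claim for $\hat\beta^{TS}$, and $\limsup\mathcal{R}_t\leq1$ because $\varepsilon$ is arbitrary.

{\it Statement 1, lower bound.} Passing to subsequences, we may assume that $v^*=1/\ell$ throughout or that $v^*=2L/q$ throughout.

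In the first case, fix $V$, and let the $a_{jk}$, $k\notin V$, be independent $N(0,A)$ with $A$ known. A sufficient statistic for $\beta$ is then normal, with mean $\beta$ and variance $\{\ell+(K-\ell)/(1+A)\}^{-1}$. A normal observation is minimax for its mean under every loss that is nondecreasing in the absolute error (van der Vaart, 1998, Proposition 8.6). Letting $A\to\infty$ gives $\mathcal{R}_t\geq\E\min(g^2,t)$ for a standard normal $g$. This tends to one as $t\to\infty$.

In the second case, fix $\delta\in(0,1/2)$ and use Lemma \ref{le4} with $\tau^2=2(1-2\delta)^2(\log N)/q$. Then $\tau\to0$ and $\theta^2/v^*\to(1-2\delta)^2$. Eventually,
$$\Lambda\leq2\ell\tau^2s_N\leq8(\ell/q)LN^{-\delta^2},$$
which tends to zero because $\log_+(\ell/q)=o(L)$ and $L/\log N\to1$. For $f(x)=\min(x^2/v^*,t)$, the infimum in Lemma \ref{le4} is at least $\min(\theta^2/v^*,t/2)$. Hence $\liminf\mathcal{R}_t\geq(1-2\delta)^2$ for $t\geq2$. Let $\delta\to0$.

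{\it Statement 2.} Use Lemma \ref{le4} with $\tau=2t/\sqrt\ell$ and $f(x)=1\{|x|\geq\theta\}$. Then $\theta\geq t/\sqrt\ell$, and the infimum is at least $1/2$. It remains to show that $\Lambda\to0$. We have $\Delta^2=4t^2q/\ell=o(\log N)$. Passing to subsequences, either $N\to\infty$ or $N$ is constant. If $N\to\infty$, then $\Lambda\leq(e^{4t^2}-1)s_N\to0$. If $N$ is constant, then $q=o(\ell)$, so $\ell\to\infty$ and $\Delta\to0$. In that case $s_N\to1/N$ and $\Lambda\to4t^2/N-4t^2/N=0$. \qed

\subsection{Proof of Proposition \ref{pr3}}
Given the training NCOs, $Q(\hat w,r_0)$ and the $h$ held-out losses are exchangeable. Hence
$$\Pr\{Q(\hat w,r_0)>\hat Q\}\leq\frac{\lfloor\alpha(h+1)\rfloor}{h+1}\leq\alpha.$$
Outside this event, whenever a bounded interval is reported, Lemma \ref{le1} gives $\min\{(\hat\beta(\hat w)-\beta)^2,D^2\}\leq\rho^2<D^2$. So the interval contains $\beta$.

Next, $\lfloor\alpha(h+1)\rfloor\hat Q$ is at most the sum of the held-out losses. Therefore $\E\hat Q\leq(2/\alpha)\E Q(\hat w,r_0)$. Apply Lemma \ref{le2} with $m=q-h\geq q/2$, as in the proof of Theorem \ref{th1}. \qed

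\subsection{Proof of Proposition \ref{pr4}}
Put $\tau^2=(\ell\sqrt q)^{-1/2}$, so that $\ell\tau^2\to\infty$ and $q\tau^4\to0$. For $k\notin V$, let $a_{jk}=m_j$, with the $m_j$ i.i.d.\ uniform on $\{-\tau,\tau\}$. Condition on the $m_j$. The $F_k$ are then independent.

For an invalid candidate, $|r_{jk}|$ has density $e^{-\tau^2/2}\cosh(\tau x)$ relative to that for a valid candidate. The chi-squared divergence between the two distributions of $(|r_{1k}|,\dots,|r_{qk}|)$ is therefore $\cosh^q(\tau^2)-1\to0$. It follows that $\E F_k\geq1/2-o(1)$ for invalid candidates also. By Chebyshev's inequality, $\sum_{k\notin V}F_k\geq K/6$ with probability tending to one.

On that event, given the NCO data, $\check\beta-\beta$ is normal. Its mean is at least $\tau/6$ in absolute value, and its variance is at most $1/\sum_kF_k\leq3/\ell$. Since $\sqrt\ell\,\tau\to\infty$, the claim follows. \qed

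\end{document}
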